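# Attitude and Gyro-Bias Estimation at Any Bounded Speed Using Three Non-Coplanar Vectors Sampled at Rationally Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tayebi obtained a globally asymptotically stable attitude observer, with a continuous estimate, from intermittent multi-rate vector measurements and an exact gyro. This paper allows an unknown constant gyro bias of any size. Under synchronous sampling, such a bias limits the rotation speed at which estimation is possible. We show that multi-rate sampling can remove this limit, however slow the sensors are. With three periodic sensors, estimation is possible for every speed bound and all sampling phases if and only if the inertial vectors are linearly independent over $\mathbb R$ and the rates are linearly independent over $\mathbb Q$.

Under these conditions we give two hybrid observers with continuous attitude estimates. The first uses a speed bound, is globally exponentially stable, and is robust to bounded noise. The second uses no prior bound and converges exponentially for bounded motions with noise-free data. We also identify the sets of inertial vectors that have a speed limit under every schedule. For three independent vectors with badly approximable rates, the optimal worst-case acquisition time grows as the square of the speed bound.

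## I. Introduction

The attitude of a rigid body is usually estimated by combining a gyro with body-frame observations of known inertial vectors [1], [2]. Gyros are biased, so the bias has to be estimated as well. For continuous vector measurements, globally exponentially convergent attitude and bias observers are available on $SO(3)$ [3] and in Euclidean embeddings [4], [5]. Locally exponentially stable designs have recently been extended to scalar measurements [6].

In practice, vector sensors report intermittently and at different rates. Almost globally stable observers for this setting appear in [7], [8]. Wang and Tayebi [9, Theorem 2] achieved global asymptotic stability with a continuous estimate and no gyro buffer. Their theorem allows arbitrarily slow sensors and arbitrarily fast motion, but it requires an unbiased gyro. The closest work that combines bias with multi-rate sampling is the adaptive observer of [10], which needs an excitation condition and sufficiently fast sampling of each output.

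Some restriction is unavoidable. Suppose all sensors report at the multiples of a period $T$. For a unit vector $u$, the spins $\pm(\pi/T)u$ with biases $\mp(\pi/T)u$ give identical gyro outputs and identical samples. No estimator can tell them apart.

In this paper, we show that different sampling rates can remove this obstruction. Samples from three slow sensors occasionally fall close together, and such an event reveals all three components of the bias. The contributions are as follows.

1) *Unknown bias at any bounded speed:* Given a speed bound, we obtain global exponential stability (GES) for an arbitrary constant bias. It suffices to have three linearly independent inertial vectors, sampled at rationally independent rates or with independent random gaps. The body may turn any number of times between two samples of each sensor.

2) *No prior bounds:* Under the same conditions, one observer converges exponentially for every bounded motion and every bias when the data are noise-free.

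3) *Necessity:* We determine, for any number of sensors, which sets of inertial vectors have a speed limit under every schedule. For three periodic sensors, rational independence is also necessary if all phases are to be covered.

4) *Optimal acquisition time:* For three independent vectors with badly approximable rates, the first observer acquires the bias in a time that is optimal up to a factor independent of the speed.

Defeating aliasing by random or co-prime sampling is a classical idea in spectral estimation [11], [12]. Here the motion is arbitrary and may depend on the schedule. The propagation of one vector per sensor, followed by a continuous attitude correction, is taken from [9]. The bias update is a Gauss–Newton step, in the spirit of Newton observers [13].

Section II collects preliminaries and Section III states the problem. Sections IV and V present the two observers. Section VI gives the converse results, and Section VII gives examples.

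## II. Preliminary Material

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb S^{n}$ for the unit sphere in $\mathbb R^{n+1}$, and $x^\times y=x\times y$. If $X\in SO(3)$ has angle $\vartheta$ and axis $u$, Rodrigues' formula gives

$$\|Xr-r\|=\|X-I_3\|\,\|u\times r\|,\qquad \|X-I_3-\sin\vartheta\,u^\times\|=\tfrac12\|X-I_3\|^2. \tag{1}$$

Let $\operatorname{Log}X$ be any $v$ with $\|v\|\le\pi$ and $\exp(v^\times)=X$. Then $\|\operatorname{Log}(XY^\top)\|$ is a metric on $SO(3)$, and it lies between $\|X-Y\|$ and $\frac\pi2\|X-Y\|$.

For a finite index set $J$, put $\|v_i\|_J:=(|J|^{-1}\sum_{i\in J}\|v_i\|^2)^{1/2}$. Given unit vectors $p_i,r_i$, let $W_J(p)$ be any minimizer of $\|Wp_i-r_i\|_J$ over $W\in SO(3)$. This is Wahba's problem [1], which is solved by a singular value decomposition.

**Lemma 1.** Let $R\in SO(3)$ satisfy $\|Rp_i-r_i\|_J\le d$, and suppose $\|u\times r_i\|_J\ge\gamma>0$ for all $u\in\mathbb S^2$. Then $W=W_J(p)$ satisfies $\|Wp_i-r_i\|_J\le d$ and $\|W-R\|\le2d/\gamma$.

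*Proof.* The first bound follows from minimality. The triangle inequality then gives $\|WR^\top r_i-r_i\|_J\le2d$, and (1) yields the second bound. ∎

### B. Hybrid Systems Framework

The observers are hybrid systems [14] that flow between sampling instants and jump once at each of them. Signals are right-continuous, and initial values are taken before any jump at $t=0$. When a jump admits several choices, the results hold for every choice.

All maximal solutions below are complete, and the number of jumps grows at most linearly with time. An exponential bound in $t$ therefore gives one in hybrid time.

## III. Problem Statement

Consider the system

$$\dot R=R\omega^\times,\qquad \omega_y=\omega+\beta+w, \tag{2}$$

where $\omega_y$ is the gyro output and $\beta\in\mathbb R^3$ is an unknown constant. The signals $\omega$ and $w$ are piecewise continuous, and $\|w(t)\|\le\bar w$ for all $t$.

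Sensor $i\in\mathbb I:=\{1,\dots,N\}$ observes a known inertial vector $r_i\in\mathbb S^2$. At the instants $t_k^i$ it returns $b_i\in\mathbb S^2$ with

$$\|b_i-R^\top r_i\|\le\nu. \tag{3}$$

The data are *noise-free* if $\nu=\bar w=0$. The setting of [9] is the noise-free case with $\beta=0$, under the next two assumptions.

**Assumption 1.** The vectors $r_i$ are not all collinear.

**Assumption 2.** There are constants $0<T_m^i\le T_M^i$ with $0\le t_1^i\le T_M^i$ and $T_m^i\le t_{k+1}^i-t_k^i\le T_M^i$ for all $i$ and $k$.

Both are assumed throughout. Put $T_m=\min_iT_m^i$ and $T_M=\max_iT_M^i$. The sampling is *periodic*, with *rates* $f_i$ and *phases* $t_1^i\in[0,1/f_i]$, if $t_{k+1}^i-t_k^i=1/f_i$.

The *age* $\tau_i$ of a sensor is the time since its latest sample. A set $J$ of three or four sensors has *width* $h=\max_{i\in J}\tau_i$. For $0<\gamma\le1$, it is *$\gamma$-informative* if $h>0$ and, with $s_i=\tau_i/h$,

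$$\|(x+s_iy)\times r_i\|_J^2\ge\gamma^2(\|x\|^2+\|y\|^2)\qquad\forall x,y\in\mathbb R^3. \tag{4}$$

Given $\gamma$ and $0<h_m\le h_M$, a *cluster* is an interval $[t-h,t]\subset(0,\infty)$ such that $t$ is a sampling instant at which some set is $\gamma$-informative with width $h\in[h_m,h_M]$.

**Assumption 3.** There are $L>0$ and $m_0\ge0$ such that, for every $t$, the interval $(0,t]$ contains at least $t/L-m_0$ disjoint clusters.

Call a set of sensors *deficient* if all but at most one of its inertial vectors are collinear, or if it consists of three coplanar vectors. Thus $\mathbb I$ is non-deficient exactly in two cases:

- $N=3$ and the vectors are linearly independent;
- $N\ge4$ and no $N-1$ of the vectors are collinear.

**Proposition 1.** If $\mathbb I$ is non-deficient, there is $\gamma^*>0$, depending only on the $r_i$, such that (a) and (b) hold for every $\gamma\in(0,\gamma^*)$ and $\epsilon\in(0,T_m)$, with $(h_m,h_M)=(\epsilon/2,\epsilon)$.

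(a) If the sampling is periodic and the rates are linearly independent over $\mathbb Q$, then Assumption 3 holds with $m_0=1$ and with $L$ independent of the phases. Moreover, $L=O(\epsilon^{-2})$ if $N=3$ and the rate vector $f$ is badly approximable, meaning that

$$\inf_{k\in\mathbb Z^3\setminus\{0\}}\|k\|^2\,|k^\top f|>0. \tag{5}$$

(b) Suppose the $t_1^i$ are fixed, $T_m^i<T_M^i$, and all gaps are independent random variables. Suppose the gaps of sensor $i$ have a common density that is bounded away from zero on $[T_m^i,T_M^i]$. Then Assumption 3 holds almost surely.

The next statement needs only Assumptions 1 and 2.

(c) Treat the odd and even samples of each sensor as two sensors. Then Assumption 3 holds with $(h_m,h_M)=(T_m,2T_M)$ and some $\gamma>0$ depending only on the $r_i$ and on $T_m/T_M$. Here $T_m,T_M$ refer to the original sensors.

*Proof.* See Appendix A. ∎

**Remark 1.** In (a) and (b), $\epsilon$ may be arbitrarily small while the sampling rates stay fixed. This is what removes the speed limit.

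The objective is to estimate $(R,\beta)$ from every initial condition, using a finite-dimensional observer whose attitude estimate is continuous.

## IV. Hybrid Observer with GES Guarantees

### A. Observer Design

Suppose $\|\omega(t)\|\le\bar\omega$ for all $t$. Choose $k_o>0$ and $\Omega>0$ with $\Omega\ge\bar\omega+\bar w$. The observer state consists of $\hat R\in SO(3)$, vectors $\eta,\hat\beta\in\mathbb R^3$ and $p_i\in\mathbb S^2$, and timers $\tau_0,\dots,\tau_N\ge0$. With $\hat\omega=\omega_y-\hat\beta$, the flow is

$$\dot{\hat R}=\hat R(\hat\omega+k_o\hat R^\top\eta)^\times,\quad \dot\eta=-k_o\eta,\quad \dot{\hat\beta}=0,\quad \dot p_i=-\hat\omega^\times p_i,\quad \dot\tau_0=\dot\tau_i=1. \tag{6}$$

For a $\gamma$-informative set $J$ of width $h$, put $W=W_J(p)$ and define

$$(\hat x,\hat y)=\arg\min_{x,y}\|Wp_i-r_i-(x+s_iy)\times r_i\|_J,\qquad \Delta_J(p)=\frac1hW^\top\hat y. \tag{7}$$

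This is a linear least-squares problem in six unknowns. It has a unique solution by (4).

At each sampling instant, the following steps are performed in order.

- **(J1)** For every sensor that reports, set $p_i^+=b_i$ and $\tau_i^+=0$.
- **(J2)** If some $J$ is $\gamma$-informative with $h_m\le h\le h_M$ and $h<\tau_0$, choose one and set
$$\hat\beta^+=\Pi\big(\hat\beta-\Delta_J(p)\big),\qquad\tau_0^+=0,$$
where $\Pi$ is the projection onto the closed ball with center $\omega_y(t)$ and radius $\Omega$. We call this a *bias update*.
- **(J3)** Set $\eta^+=\operatorname{Log}(W_{\mathbb I}(p)\hat R^\top)$.

The estimate $\hat R$ never jumps. The condition $h<\tau_0$ ensures that the samples in $J$ were taken after the previous bias update. The discontinuous selection in (J3) takes the place of the switching variable of [9].

### B. Stability Analysis

Put $\tilde\beta=\hat\beta-\beta$, and measure the estimation error by

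$$V=\|\hat R-R\|+\|\tilde\beta\|+\|\eta\|+\max_i\|Rp_i-r_i\|.$$

**Lemma 2.** Let $J$ be $\gamma$-informative at time $t$, with width $h$. Then

$$\|\Delta_J(p)\|\le\frac{\|Rp_i-r_i\|_J}{\gamma h}. \tag{8}$$

Suppose also that each $p_i$, $i\in J$, was set to a sample at time $t-\tau_i$ and then propagated with one common constant $\hat\beta$, and that $\|\omega\|\le\bar\omega$ on $[t-h,t]$. Then

$$\|\Delta_J(p)-\tilde\beta\|\le h\Big(\frac{\bar\omega}{\gamma}+\frac{28\|\tilde\beta\|}{\gamma^3}\Big)\|\tilde\beta\|+\frac3\gamma\Big(\frac\nu h+\bar w\Big). \tag{9}$$

*Proof.* See Appendix B. ∎

**Proposition 2.** Consider (6), (J1) and (J3), with any piecewise constant $\hat\beta$. Suppose $\|\tilde\beta(t)\|\le Ae^{-\lambda t}+B$ for all $t$, where $A,B\ge0$ and $0<\lambda<k_o$. Then

$$V(t)\le C\big((A+V(0))e^{-\lambda t}+B+\nu+\bar w\big),$$

where $C$ depends only on the $r_i$ and on $T_m,T_M,k_o,\lambda$. Neither Assumption 3 nor a bound on $\omega$ is needed.

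*Proof.* See Appendix C. ∎

**Remark 2.** For an unbiased gyro, set $\hat\beta=0$ and omit (J2). Proposition 2 then gives GES under Assumptions 1 and 2 alone, so the guarantee of [9, Theorem 2] is retained in its own setting.

The first main result is the following.

**Theorem 1.** Suppose Assumptions 1–3 hold, $\|\omega\|\le\bar\omega$, $\Omega\ge\bar\omega+\bar w$, and

$$h_M\le\frac{\gamma^3}{228\,\Omega}. \tag{10}$$

Let $0<\lambda<\min\{k_o,(\ln4)/L\}$. Then there is $C$ such that, for every $\beta\in\mathbb R^3$, every such motion and every initial state, the observer (6), (J1)–(J3) satisfies

$$V(t)\le C\big(e^{-\lambda t}V(0)+\nu+\bar w\big)\qquad\forall t\ge0. \tag{11}$$

In particular, the set $\{V=0\}$ is GES for noise-free data. After the $j$-th bias update,

$$\|\tilde\beta\|\le2\Omega\,4^{1-j}+\frac4\gamma\Big(\frac{\nu}{h_m}+\bar w\Big). \tag{12}$$

In cases (a) and (b) of Proposition 1, the hypotheses can be met for every finite $\bar\omega$, however large the sampling periods are. In case (b), the conclusion holds almost surely and $C$ depends on the realized schedule.

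*Proof.* See Appendix D. ∎

**Remark 3.** Let $\bar w=0$, $\Omega=\bar\omega$ and $h_m=h_M/2$, with equality in (10). The noise term in (12) is then of order $\bar\omega\nu$, and this order is unavoidable.

Indeed, take two spins $\bar\omega u$ and $\bar\omega u'$ from the same attitude, where $u,u'\in\mathbb S^2$ and $\|u-u'\|=\nu/2\le1$. Give them the biases $-\bar\omega u$ and $-\bar\omega u'$, so that both gyro outputs vanish. The two rotations are conjugate by a rotation at distance $\nu/2$ from $I_3$, so the attitudes never differ by more than $\nu$. They can therefore produce the same samples, although their biases differ by $\bar\omega\nu/2$.

## V. Hybrid Observer without Prior Bounds

### A. Observer Design

When the bias is unrestricted, a speed bound cannot be read from the gyro output. We therefore generate $\Omega$ online.

Add a second set of vectors $\check p_i\in\mathbb S^2$. They are reset as in (J1) and flow according to $\dot{\check p}_i=-\omega_y^\times\check p_i$. Add also a peak detector $\mu$ and a piecewise constant state $\varrho>0$:

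$$\mu(t)=\max\Big\{\mu(0),\ \sup_{s\le t}\|\omega_y(s)\|\Big\},\qquad \varrho^+=\max\{\varrho,\ 2\|\Delta_J(\check p)\|\}. \tag{13}$$

The jump of $\varrho$ is performed right after (J1) whenever a $\gamma$-informative set exists, using one of least width.

In (J2), use $\Omega=\mu+\varrho$, and replace the condition $h_m\le h\le h_M$ by $h\le\gamma^3/(228\,\Omega)$. The only design parameters left are $k_o$ and $\gamma$.

### B. Convergence Analysis

**Theorem 2.** Suppose the data are noise-free and Assumptions 1 and 2 hold. Suppose that, for a fixed $\gamma$, Assumption 3 holds with $(h_m,h_M)=(\epsilon/2,\epsilon)$ for arbitrarily small $\epsilon$. This is true in case (a) of Proposition 1, and almost surely in case (b).

Then, for every bounded $\omega$, every $\beta\in\mathbb R^3$ and every initial state, $\Omega$ stays bounded and $V(t)\to0$ exponentially. The constants in the exponential bound may depend on the solution.

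*Proof.* See Appendix E. ∎

**Remark 4.** Theorem 2 makes no claim about noise, which the arbitrarily narrow sets in (13) would amplify.

## VI. Necessity and Optimality

Fix the inertial vectors and the schedule. The problem is *solvable at speed $\bar\omega$* if some causal estimator achieves $\hat R-R\to0$ from noise-free data, for every bias and every motion with $\|\omega\|\le\bar\omega$. The estimator may have unlimited memory and may know the schedule.

**Lemma 3.** There is $C_0>0$, depending only on the $r_i$, with the following property. Let $0<g\le T_m$ and $D\in(0,\infty]$. Suppose that the sensors sampled in any subinterval of $[0,D]$ shorter than $g$ form a deficient set.

Then there are two motions $R,R'$ of speed at most $C_0/g$, with biases satisfying $\|\beta-\beta'\|=2/g$, whose noise-free measurements coincide on $[0,D]$. Moreover, $R-R'$ does not tend to zero.

*Proof.* See Appendix F. ∎

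**Theorem 3.** Under Assumptions 1 and 2, the following hold.

(a) If $\mathbb I$ is deficient, then for every schedule the problem is unsolvable at speed $C_0/T_m$.

(b) If $N=3$ and the sampling is periodic with rationally dependent rates, then for almost all phases the problem is unsolvable at some finite speed.

(c) Let $N=3$, with periodic sampling at any rates. For all sufficiently large $\bar\omega$, there are phases and two motions of speed at most $\bar\omega$ with the following property. At each time
$$t\le\frac{\bar\omega^2}{8C_0^2f_1f_2f_3},$$
every causal estimator has bias error at least $\bar\omega/C_0$ on one of them.

Conversely, if the $r_i$ are linearly independent and (5) holds, the observer of Theorem 1 keeps the noise-free bias error below $\bar\omega/C_0$ after a time $O(\bar\omega^2)$. This bound is uniform in the phases, the motion, the bias and the initial state.

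*Proof.* (a) Subsets of deficient sets are deficient. Apply Lemma 3 with $g=T_m$ and $D=\infty$.

(b) Let $k^\top f=0$ with $k\in\mathbb Z^3\setminus\{0\}$. Then $\alpha=\sum_ik_if_i(t-t_1^i)$ does not depend on $t$, and $\alpha\notin\mathbb Z$ for almost all phases. If all three sensors report within $g$ of some time $t$, then
$$\operatorname{dist}(\alpha,\mathbb Z)\le g\sum_i|k_i|f_i.$$
This is impossible for small $g$. Sets of at most two sensors are deficient, so Lemma 3 applies with $D=\infty$.

(c) Put $g=C_0/\bar\omega$ and $D=1/(8g^2f_1f_2f_3)$. Draw the phases independently and uniformly. Sensor 1 reports at most $f_1D+1$ times in $[0,D]$. Each of its samples has samples of both other sensors within $g$ with probability at most $4g^2f_2f_3$. The probability that this ever happens in $[0,D]$ is at most $\frac12+4g^2f_2f_3$, which is below one for large $\bar\omega$. For phases at which it does not happen, Lemma 3 gives the lower bound.

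For the upper bound, take $\Omega=\bar\omega$ and $h_M=2h_m=\gamma^3/(228\bar\omega)$. Proposition 1(a) gives $m_0=1$ and $L=O(\bar\omega^2)$. Each cluster contains a bias update (Appendix D), so (12) gives $\|\tilde\beta(t)\|\le32\,\bar\omega\,4^{-t/L}$ for $t\ge2L$. ∎

Theorems 1 and 3 together give the following characterization.

**Corollary 1.** Under Assumption 1, some schedule satisfying Assumption 2 makes the problem solvable at every speed if and only if $\mathbb I$ is non-deficient.

For three periodic sensors, the problem is solvable at every speed and for all phases if and only if $r_1,r_2,r_3$ are linearly independent over $\mathbb R$ and $f_1,f_2,f_3$ are linearly independent over $\mathbb Q$.

**Remark 5.** The motions in Lemma 3 depend on the schedule. Theorem 3(a) therefore leaves open almost sure convergence with a deficient set when the schedule is random and independent of the motion.

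## VII. Illustrative Examples

The examples are analytical. No simulations or experiments are reported.

Take three orthonormal vectors and the pattern $s=(0,\frac12,1)$. The quadratic form in (4) splits into three $2\times2$ blocks, and its least eigenvalue is $(13-\sqrt{153})/24$. Hence $\gamma=0.16$ is admissible.

With periods of $1$, $2^{1/3}$ and $4^{1/3}$ seconds, condition (5) holds, because the field norm of a nonzero element of $\mathbb Z[2^{1/3}]$ is a nonzero integer. These slow sensors allow estimation at every bounded speed. The same sensors sampled synchronously at $1000$ Hz do not, by the example in Section I.

The three vectors simulated in [9] are linearly independent. If their gaps are drawn independently and uniformly from the ranges used there, Theorems 1 and 2 apply almost surely with any constant bias.

The constant in (10) is conservative, and it can make the guaranteed waiting time very long. By (9), once the bias error is small, a width of order $\gamma/\bar\omega$ is enough for contraction.

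## VIII. Conclusion

The global attitude estimation result of [9] has been extended to a gyro with an arbitrary constant bias, with exponential stability and a continuous estimate. For non-deficient inertial vectors sampled at rationally independent rates, every bounded speed can be handled at any sampling periods. The geometric condition is necessary. For three periodic sensors with arbitrary phases, the arithmetic condition is necessary too, and the worst-case acquisition time is at least quadratic in the speed bound. Badly approximable rates attain this order.

## Appendix A: Proof of Proposition 1

*Step 1: an informative pattern.* We find a set $J$ and numbers $s_i^*$, with minimum $0$ and maximum $1$, such that the equations $(x+s_i^*y)\times r_i=0$, $i\in J$, force $x=y=0$.

If $N=3$, take $s^*=(0,\frac12,1)$. Writing $x+s_i^*y=a_ir_i$ gives $a_1r_1-2a_2r_2+a_3r_3=0$. All $a_i$ therefore vanish, and $x=y=0$.

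If $N\ge4$, there are two disjoint non-collinear pairs. This is clear if no two vectors are collinear. Otherwise, pair two members of a largest collinear class with two sensors outside it. Give one pair $s^*=0$ and the other $s^*=1$. The equations give $x=0$ and $x+y=0$.

Thus (4) holds at $s^*$ with some constant $\gamma^*>0$. Fix $\gamma<\gamma^*$. By continuity, there is $\kappa\in(0,\frac18)$, independent of $\epsilon$, with the following property.

**(P)** Let $t^*\ge\epsilon$. If every $i\in J$ has a sample within $\kappa\epsilon$ of $t^*-\frac34\epsilon s_i^*$, then $(t^*-\epsilon,t^*+\epsilon)$ contains a cluster.

Indeed, at the last of these samples, their ages are within $2\kappa\epsilon$ of $\frac34\epsilon s_i^*$. The width thus lies in $[\epsilon/2,\epsilon]$, and $s_i=s_i^*+O(\kappa)$. They are the latest samples of their sensors because $\epsilon<T_m$.

*Step 2: part (a).* We use a known bound on the filling time of a linear flow on a torus [15], [16], and include a standard Fourier proof. Let $m=|J|$ and $f=(f_i)_{i\in J}$.

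Take a real nonzero Schwartz function $G$ on $\mathbb R^{m+1}$ whose Fourier transform is supported in the open ball of radius $\frac12$. Put
$$F(z)=(1-\|z\|^2)\,G(az)^2,$$
and fix $a\ge1$ so large that $\int F>0$. Then $F\le0$ outside the open unit ball, and $\hat F$ vanishes outside the open ball of radius $a$. Define
$$\delta=\kappa\epsilon\min_if_i,\qquad D=\frac{a}{\min\{|k^\top f|:k\in\mathbb Z^m,\ 0<\|k\|\le a/\delta\}}.$$
Rational independence makes $D$ finite. The periodic function
$$\theta\mapsto\sum_{n\in\mathbb Z^m}\int_{\mathbb R}F\Big(\frac{\theta+tf-n}{\delta},\frac tD\Big)\,dt$$
has Fourier coefficients $\delta^mD\,\hat F(\delta k,-Dk^\top f)$. These vanish for $k\ne0$, so the function is a positive constant. Hence, for every $\theta$, there are $|t|<D$ and $n\in\mathbb Z^m$ with $\|\theta+tf-n\|<\delta$.

Every open interval of length $2D$ therefore contains a time $t^*$ at which all the numbers $f_i(t^*-\frac34\epsilon s_i^*-t_1^i)$ are within $\delta$ of integers. By (P), every open subinterval of $(0,\infty)$ of length $L=2D+2\epsilon$ contains a cluster. This gives Assumption 3 with $m_0=1$. Under (5), $D=O(\delta^{-2})=O(\epsilon^{-2})$.

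*Step 3: part (b).* Fix a large $L_0$. Let $\mathcal F_j$ be generated by the sampling instants of each sensor up to and including its first one after $jL_0$. Put $t^*=(j+1)L_0-\epsilon$.

For $i\in J$, let $D_i$ be the time from that first sample to $t^*-\frac34\epsilon s_i^*$. It lies in $[L_0-T_M-2\epsilon,L_0]$. For $L_0$ large enough, there is an integer $n_i\le L_0/T_m$ such that $D_i/n_i$ is in the middle third of $[T_m^i,T_M^i]$.

Consider the event that, for each $i\in J$, the next $n_i$ gaps are all within
$$\min\{(T_M^i-T_m^i)/3,\ \kappa\epsilon T_m/L_0\}$$
of $D_i/n_i$. By independence and the density bound, its probability given $\mathcal F_j$ is at least a constant $p>0$. On this event, (P) gives a cluster in $(jL_0,(j+1)L_0)$.

The presence of a cluster in this interval is $\mathcal F_{j+1}$-measurable. By the strong law for bounded martingale differences, the intervals that contain a cluster almost surely have lower density at least $p$. Assumption 3 follows with $L=2L_0/p$ and a finite random $m_0$.

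*Step 4: part (c).* At any sampling instant $t>2T_M$, take the last two samples of each of two non-collinear sensors. Their width is in $[T_m,2T_M]$, and the two normalized ages of each sensor differ by at least $T_m/(2T_M)$.

If the left side of (4) vanishes, then $x$ and $y$ are parallel to both inertial vectors, so $x=y=0$. Compactness of the set of possible normalized ages gives a uniform $\gamma>0$. Every such instant therefore ends a cluster, which implies Assumption 3. ∎

## Appendix B: Proof of Lemma 2

By (4), the least-squares solution in (7) depends linearly on the data, with gain at most $1/\gamma$ from the norm $\|\cdot\|_J$. Together with Lemma 1, this gives (8).

Put $z_i=Rp_i$. From (2) and (6),

$$\dot z_i=\big(R(\tilde\beta-w)\big)\times z_i. \tag{14}$$

Let $a=h\|\tilde\beta\|$, $\delta=\nu+h\bar w$ and $y=hR(t)\tilde\beta$. By (3) and (14), $\|z_i-r_i\|\le a+\delta$ on $[t-\tau_i,t]$. On this interval we also have $\|R(s)-R(t)\|\le\bar\omega h$. Integrating (14) gives

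$$\|z_i(t)-r_i-s_i\,y\times r_i\|\le\delta+a\bar\omega h+a(a+\delta). \tag{15}$$

Let $E=WR(t)^\top$, with angle $\vartheta$ and axis $u$, and put $x=\sin\vartheta\,u$. Lemma 1 gives $\|E-I_3\|\le2(a+\delta)/\gamma$. Now
$$Wp_i-r_i=(E-I_3)r_i+(z_i-r_i)+(E-I_3)(z_i-r_i).$$
Using (1), (15) and $\gamma\le1$, we obtain
$$\|Wp_i-r_i-(x+s_iy)\times r_i\|\le\delta+a\bar\omega h+\frac{5(a+\delta)^2}{\gamma^2}.$$
Thus $\|\hat y-y\|$ is at most $1/\gamma$ times the right side. It follows that

$$h\|\Delta_J(p)-\tilde\beta\|\le\|\hat y-y\|+a\|E-I_3\|\le\frac{\delta+a\bar\omega h}{\gamma}+\frac{7(a+\delta)^2}{\gamma^3}. \tag{16}$$

If $\delta\le a$, then $(a+\delta)^2\le4a^2$, and (16) gives (9). If $\delta>a$, then (8) gives
$$h\|\Delta_J(p)-\tilde\beta\|\le\frac{a+\delta}{\gamma}+a\le\frac{3\delta}{\gamma},$$
which also implies (9). ∎

## Appendix C: Proof of Proposition 2

Put $\varphi(t)=(A+V(0))e^{-\lambda t}+B+\nu+\bar w$. Then $\varphi(s)\le e^{\lambda(t-s)}\varphi(t)$ for $s\le t$. Below, $C$ denotes constants with the dependence stated in the proposition.

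At any time $t$, each $p_i$ was reset or initialized at most $T_M$ earlier. By (3) and (14),
$$\|Rp_i-r_i\|\le C\varphi(t).$$

Define $\bar R=\exp(\eta^\times)\hat R$. Since $\dot\eta$ is parallel to $\eta$, (6) gives $\dot{\bar R}=\bar R\hat\omega^\times$. During flows, therefore,
$$\Big\|\frac{d}{dt}(\bar RR^\top)\Big\|\le\|\tilde\beta\|+\bar w.$$
Initially, $\|\bar R-R\|\le V(0)$. At each sampling instant, $\bar R^+=W_{\mathbb I}(p)$, and Lemma 1 applies to $\mathbb I$ by Assumption 1. Hence $\|\bar R-R\|\le C\varphi(t)$ at all times, both before and after jumps.

The triangle inequality for the angle metric now gives
$$\|\eta^+\|\le\|\eta\|+\tfrac\pi2\|\bar R^+-\bar R\|\le\|\eta\|+C\varphi(t).$$
Summing over the sampling instants $t_j\le t$,
$$\|\eta(t)\|\le e^{-k_ot}\|\eta(0)\|+C\varphi(t)\sum_{t_j\le t}e^{-(k_o-\lambda)(t-t_j)}.$$
The sum is at most $N/(1-e^{-(k_o-\lambda)T_m})$, so $\|\eta\|\le C\varphi$. Finally, $\|\hat R-R\|\le\|\eta\|+\|\bar R-R\|$. ∎

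## Appendix D: Proof of Theorem 1

Every cluster $[t-h,t]$ contains a bias update. Indeed, if none occurs in $[t-h,t)$, then $\tau_0>h$ at time $t$, and (J2) is triggered. The number $j(t)$ of updates up to time $t$ therefore satisfies $j(t)\ge t/L-m_0$.

The ball used in (J2) contains $\beta$, so every update satisfies

$$\|\tilde\beta^+\|\le\min\{2\Omega,\ \|\tilde\beta-\Delta_J(p)\|\}. \tag{17}$$

The first update may use arbitrary initial values of the $p_i$ and the timers. Until it occurs, (14) gives
$$\|Rp_i-r_i\|\le V(0)+\nu+T_M(V(0)+\bar w).$$
By (8), (17) and $h\ge h_m$, the error $\tilde\beta_1$ after this update satisfies
$$\|\tilde\beta_1\|\le\min\{2\Omega,\ C_1(V(0)+\nu+\bar w)\},$$
where $C_1$ depends only on $\gamma$, $h_m$ and $T_M$.

Every later update uses only samples taken after the preceding update, so (9) applies, with $\|\tilde\beta\|\le2\Omega$. By (10), the factor multiplying $\|\tilde\beta\|$ in (9) is at most $57\,\Omega h_M/\gamma^3\le\frac14$. Induction gives
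$$\|\tilde\beta_j\|\le4^{1-j}\|\tilde\beta_1\|+\frac4\gamma\Big(\frac\nu{h_m}+\bar w\Big),$$
which proves (12).

Before the first update, $\|\tilde\beta\|\le V(0)$. Since $4^{-j(t)}\le4^{m_0}e^{-\lambda t}$, there is a constant $C_2$ such that
$$\|\tilde\beta(t)\|\le C_2V(0)e^{-\lambda t}+C_2(\nu+\bar w)\qquad\forall t\ge0.$$
Proposition 2 now gives (11).

For the last statement, apply Proposition 1 with any $\gamma<\gamma^*$ and $\epsilon<\min\{T_m,\gamma^3/(228\,\Omega)\}$. ∎

## Appendix E: Proof of Theorem 2

Let $\bar\omega=\sup_t\|\omega(t)\|$. After time $T_M$, every $\check p_i$ comes from a sample and has been propagated with the constant bias estimate zero. By (14) and Lemma 2, every $\gamma$-informative set then satisfies

$$\|\Delta_J(\check p)\|\le\frac{\|\beta\|}{\gamma},\qquad \|\Delta_J(\check p)+\beta\|\le h\Big(\frac{\bar\omega}\gamma+\frac{28\|\beta\|}{\gamma^3}\Big)\|\beta\|. \tag{18}$$

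Only finitely many jumps occur up to time $T_M$, so the first inequality shows that $\varrho$ is bounded. Since $\omega_y$ is bounded, the nondecreasing function $\Omega$ has a finite supremum $\Omega_\infty$.

Arbitrarily narrow clusters occur after $T_M$. At a sufficiently narrow one, the second inequality in (18) gives $\|\Delta_J(\check p)\|\ge\|\beta\|/2$. Hence $\varrho\ge\|\beta\|$ from some time $t^*$ on. For $t\ge t^*$ and $s\le t$, it follows that
$$\|\omega(s)\|\le\mu(t)+\|\beta\|\le\Omega(t).$$

Choose $\epsilon\le\gamma^3/(228\,\Omega_\infty)$ for which Assumption 3 holds. As in Appendix D, each corresponding cluster contains a bias update. The number of updates thus grows at least linearly.

After $t^*$, the projection ball contains $\beta$, so (17) holds. The first update after $t^*$ gives $\|\tilde\beta\|\le2\Omega$, and this bound persists because $\Omega$ is nondecreasing. At each later update, (9) applies with $\Omega(t)$ in place of $\bar\omega$ and gives $\|\tilde\beta^+\|\le\|\tilde\beta\|/4$. Therefore $\tilde\beta\to0$ exponentially, and Proposition 2 completes the proof. ∎

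## Appendix F: Proof of Lemma 3

Rescale time so that $g=1$, and consider only the samples in $[0,D]$. An interval shorter than one contains at most $N$ of them. Identify $\mathbb S^3$ with the unit quaternions.

We construct a unit-speed, $C^1$, piecewise smooth curve $q:[0,\infty)\to\mathbb S^3$ with two properties:

- $\|\ddot q\|\le K$, where $K$ depends only on the $r_i$;
- the vector part of $q$ is parallel to $r_i$ at every sample of sensor $i$.

The curve $q$ will be the relative attitude of the two motions.

*Step 1: grouping the samples.* Let $\sigma$ be the least nonzero value of $\|r_i\times r_j\|$. Put $\Lambda=6/\sigma$ and $\ell_k=(4\Lambda)^{k-2N}$. Give a group of $k$ samples the margin $\ell_k$, and enlarge its convex hull in time by this margin on both sides.

Start with single samples, and repeatedly merge the leftmost two groups whose enlarged hulls meet. We claim that a group of $k$ samples always has diameter at most $\ell_k/\Lambda$, and that $k\le N$.

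By induction, a newly merged group has $k\le2N$ and diameter at most $4\ell_{k-1}=\ell_k/\Lambda<1$. Hence $k\le N$, which proves the claim.

Each sample takes part in fewer than $N$ merges, so the process stabilizes on every bounded interval. The final groups are deficient, and their enlarged hulls are disjoint.

*Step 2: one great circle per group.* Consider a group of diameter $d$. Suppose first that all its vectors, except possibly one sampled at time $t_0$, are collinear with a unit vector $r$. Take
$$q(t)=\big(\cos(t-t_0),\ \sin(t-t_0)\,r\big).$$
If there is no exceptional sample, let $t_0$ be any instant of the group. This curve meets the constraints and stays within geodesic distance $d$ of the identity on the hull.

Otherwise, the group consists of three coplanar, pairwise non-collinear vectors. Seek a vector part $v(t)=a\cos t+b\sin t$, with $a,b$ in their plane. The constraints are three homogeneous linear equations in four unknowns, so there is a nonzero solution.

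Scale it so that $M=[a\ \ b]$ has norm one. Then $I_2-M^\top M$ is positive semidefinite with rank at most one, so it equals $[a_0\ \ b_0]^\top[a_0\ \ b_0]$ for some scalars $a_0,b_0$. The vectors $(a_0,a)$ and $(b_0,b)$ are orthonormal. Hence
$$q(t)=(a_0,a)\cos t+(b_0,b)\sin t$$
is a unit-speed great circle that meets the constraints.

If $t_1,t_2$ are the instants of two of the samples, then $\sigma\|v(t_1)\|\le\|v(t_1)-v(t_2)\|\le d$. Replace $q$ by $-q$ if necessary. Its distance from the identity on the hull is then at most $\frac{\pi d}{2\sigma}+d\le3d/\sigma$.

In both cases, this distance is at most half the margin of the group.

*Step 3: turning at a point.* Let $\xi,\xi'$ be unit tangent vectors at $q_0\in\mathbb S^3$, and let $n$ be a unit tangent vector orthogonal to both. For $s\in[0,1]$, put
$$\Gamma(s)=s(1-s)^2\xi-s^2(1-s)\xi'+s^2(1-s)^3n.$$
Then $\Gamma(0)=\Gamma(1)=0$, $\Gamma'(0)=\xi$, $\Gamma'(1)=\xi'$ and $\|\Gamma'\|\le3$.

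In $(0,1)$, the $n$-component of $\Gamma'$ vanishes only at $s=2/5$. There, $\Gamma'=-(3\xi+8\xi')/25\ne0$. Thus $\Gamma'$ never vanishes.

The radial projection of $q_0+(\ell_1/12)\Gamma$ onto $\mathbb S^3$ is therefore a regular loop of length at most $\ell_1/4$. It leaves $q_0$ in direction $\xi$ and returns in direction $\xi'$. The parameters $(q_0,\xi,\xi',n)$ range over a compact set, so these loops have a common curvature bound that depends only on $\ell_1$.

*Step 4: joining the groups.* Let $S$ be the time between the hulls of two consecutive groups. It exceeds the sum of their margins. Hence $S>2\ell_1$, and by Step 2 the two endpoints are at distance less than $S/2$.

Join them by a turn, a minimizing geodesic and a second turn, so that the tangents match. The unused length exceeds $\ell_1/2$. Divide it into equal pieces with lengths in $[\ell_1/2,\ell_1]$. For each piece, traverse a circle of that length in $\mathbb S^3$, tangent to the final direction. These circles have curvature at most $4\pi/\ell_1$ in $\mathbb R^4$.

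The joining curve has length exactly $S$. Parametrize it by arclength, and extend the first great circle backward and the last one, if any, forward. This gives the required curve $q$. If there are no samples, any great circle will do.

*Step 5: the two motions.* Let $E(t)\in SO(3)$ correspond to $q(t)$. Then $Er_i=r_i$ at every sample of sensor $i$. Moreover, $\dot E=\zeta^\times E$ with $\zeta=2\dot q\,q^{-1}$, so $\|\zeta\|=2$ and $\|\dot\zeta\|\le2K+2$. Define
$$\dot R=\tfrac14(\zeta\times\dot\zeta)^\times R,\qquad R(0)=I_3,\qquad R'=E^\top R.$$
The angular velocity $\omega$ of $R$ satisfies $\|\omega\|\le K+1$. Since $\frac14(\zeta\times\dot\zeta)\times\zeta=\dot\zeta$, we have $\zeta=Rc$ with the constant vector $c=\zeta(0)$. It follows that
$$\dot R'=R'(\omega-c)^\times.$$

With $\beta=0$ and $\beta'=c$, both motions give the gyro output $\omega$. At every sample, $R'^\top r_i=R^\top Er_i=R^\top r_i$. Both speeds are at most $C_0:=K+3$, and $\|\beta-\beta'\|=2$.

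If $R-R'$ tended to zero, then $E\to I_3$ and $q$ would converge. Since $\dot q$ is Lipschitz, Barbalat's lemma would give $\dot q\to0$, contradicting $\|\dot q\|=1$. Undoing the time scaling completes the proof. ∎

## References

[1] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review*, vol. 7, 1965.

[2] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] S. Berkane, A. Abdessameud, and A. Tayebi, "On the design of globally exponentially stable hybrid attitude and gyro-bias observers," arXiv:1605.05640, 2016.

[4] P. Martin and I. Sarras, "Global exponential attitude and gyro bias estimation from vector measurements," in *Geometric Science of Information*, 2017.

[5] D. E. Chang and T. Lee, "A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body," arXiv:1805.04863, 2018.

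[6] A. Melis, T. Bouazza, H. Alnahhal, S. Benahmed, S. Berkane, and T. Hamel, "Scalar-measurement attitude estimation on SO(3) with bias compensation," arXiv:2603.02478, 2026.

[7] A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, "Recursive attitude estimation in the presence of multi-rate and multi-delay vector measurements," in *Proc. American Control Conference*, 2015.

[8] S. Berkane and A. Tayebi, "Attitude estimation with intermittent measurements," *Automatica*, vol. 105, 2019.

[9] M. Wang and A. Tayebi, "Nonlinear attitude estimation using intermittent and multi-rate vector measurements," *IEEE Trans. Autom. Control*; arXiv:2210.11510.

[10] T. Bonargent, T. Ménard, O. Gehan, and E. Pigeon, "Adaptive observer design for a class of Lipschitz nonlinear systems with multirate outputs and uncertainties: Application to attitude estimation with gyro bias," *Int. J. Robust Nonlinear Control*, 2021; hal-03191378.

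[11] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[12] P. P. Vaidyanathan and P. Pal, "Sparse sensing with co-prime samplers and arrays," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[13] P. E. Moraal and J. W. Grizzle, "Observer design for nonlinear systems with discrete-time measurements," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[14] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[15] J. Bourgain, F. Golse, and B. Wennberg, "On the distribution of free path lengths for the periodic Lorentz gas," *Commun. Math. Phys.*, vol. 190, 1998.

[16] M. Berti, L. Biasco, and P. Bolle, "Drift in phase space: A new variational mechanism with optimal diffusion time," *J. Math. Pures Appl.*, vol. 82, 2003.
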